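\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\B}{{\sf B}}
\newcommand{\K}{{\sf K}}
\newcommand{\N}{{\sf N}}
\newcommand{\cK}{\overline{\sf K}}
\newcommand{\cN}{\overline{\sf N}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{{\sf L}}
\newcommand{\pr}[1]{\langle #1\rangle}

\title{Blameworthiness without Necessity or Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized coalition blameworthiness in one-shot games together with a necessity modality and, under imperfect information, together with the distributed knowledge of every coalition. We prove strong completeness theorems in which any or all of these auxiliary modalities may be left out. Under perfect information, finitely many schemata axiomatize blameworthiness alone, and finitely many more cover deterministic games. Under imperfect information, we give a complete system for each family $\KK$ of coalitions whose knowledge is kept in the language. For a finite set $\Ag$ of agents, the resulting logic is finitely axiomatizable (over Modus Ponens, substitution, and replacement of equivalents) exactly when $\KK\cup\{\varnothing,\Ag\}$ is a vertex cover of the Boolean cube of coalitions. In particular, blameworthiness alone under imperfect information is finitely axiomatizable for one or two agents, but not for three or more.
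\end{abstract}

\section{Introduction}

On March 6th, 1987, the ferry \emph{Herald of Free Enterprise} left Zeebrugge with her bow doors open and capsized. The seaman who should have closed the doors was asleep. The master could not see them from the bridge. The inquiry found fault with three members of the crew and with the company that ran the ship~\cite{sheen}.

Findings like these say who is to blame for what. Some lists of findings are inconsistent, and some commit their authors to further findings. Can all such consequences be derived by reasoning about blame alone? The complete logics of blameworthiness described below do not work in this way. Even when the premises and the conclusion mention only blame, their derivations use statements about what was inevitable or what was known. We show how to avoid these statements, and we determine when finitely many axioms are enough to do so.

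\subsubsection*{Logics of Blameworthiness}

Building on the principle of alternative possibilities~\cite{frankfurt} and on Pauly's logic of coalitional power~\cite{pauly}, Naumov and Tao~\cite{nt19} let $\B_C\phi$ mean that $\phi$ holds although coalition $C$ could have prevented it. Their main theorem is the strong completeness of a system for $\B$ and a necessity modality $\N$. They later proved a counterpart for games with imperfect information, in which $\N$ is replaced by a distributed knowledge modality $\K_C$ for every coalition~\cite{nt20}. These two theorems are the closest earlier results. Cao and Naumov~\cite{cn} added the cost of prevention and kept $\N$. In~\cite{nt23}, counterfactual responsibility is expressed through seeing-to-it responsibility, which is axiomatized together with individual knowledge.

In~\cite{nt19,nt20,cn}, the auxiliary modality occurs in each of the three central axioms, and the canonical game is built from it. We know of no earlier axiomatization of these games that does without it.

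\subsubsection*{Logics of False Belief}

Modality $\B_C$ has the same shape as Steinsvold's operator ``believed, but false''~\cite{steinsvold}: statement $\neg\phi$ is enforceable, but false. Gilbert and Venturi~\cite{gv} and Fan~\cite{fan20} studied that operator in neighborhood models. Fan~\cite{fan24} axiomatized it over classes of relational models by using the fact that belief is ``almost definable'' from it. Our \emph{probes}, and the canonical relations obtained from them, are in the same tradition, which includes Kuhn's canonical model for non-contingency~\cite{kuhn}. The additional difficulty in games is that the power of a coalition must be the same at all plays that it cannot distinguish, while the language may have no modality that ranges over those plays.

\subsubsection*{Contribution}

Let $\KK$ be the family of coalitions whose knowledge modality is in the language. Modality $\N$ corresponds to the empty coalition. We obtain the following results.
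\begin{enumerate}
\item For perfect information and any nonempty set of agents, finitely many schemata are strongly complete, with or without $\N$ (Theorem~\ref{perfect theorem}). The case with $\N$ yields the theorem of~\cite{nt19}. In both languages we also axiomatize deterministic games, including ordinary strategic games, where the outcome is a function of the actions (Theorem~\ref{deterministic theorem}).
\item For imperfect information, we give a strongly complete system for every family $\KK$ (Theorem~\ref{imperfect theorem}). The setting of~\cite{nt20} is the case where $\KK$ contains all coalitions and an outcome always exists.
\item For imperfect information and finitely many agents, we characterize the families $\KK$ whose logic is finitely axiomatizable (Theorem~\ref{finite theorem}).
\end{enumerate}

\subsubsection*{Paper Outline}

Sections~\ref{syntax section} and~\ref{axioms section} present the languages, the games, and the axioms. Section~\ref{examples section} contains derivations needed later. Soundness and completeness are shown in Sections~\ref{soundness section} and~\ref{completeness section}, and Section~\ref{finite section} settles finite axiomatizability. The proofs assume only standard facts about propositional logic, S5, and vector spaces.

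\section{Syntax and Semantics}\label{syntax section}

Fix a nonempty, possibly infinite, set $\Ag$ of agents and a countably infinite set of propositional variables. Subsets of $\Ag$ are called coalitions. Fix also a family $\KK$ of coalitions, which may be empty.

\begin{definition}
Language $\Phi$ is given by the grammar
$$\phi := p\;|\;\bot\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\K_E\phi\;|\;\B_C\phi,\qquad E\in\KK,\quad C\subseteq\Ag.$$
\end{definition}

The other Boolean connectives and $\top$ are the usual abbreviations, a disjunction of no formulae is $\bot$, and $\cK_E$ stands for $\neg\K_E\neg$. The next two definitions follow~\cite{nt19,nt20}.

\begin{definition}
A game $(I,\{\sim_a\}_{a\in\Ag},\Delta,\Omega,P,\pi)$ consists of a set $I$ of initial states, an equivalence relation $\sim_a$ on $I$ for each agent, a nonempty set $\Delta$ of actions, a set $\Omega$ of outcomes, a set $P\subseteq I\times\Delta^\Ag\times\Omega$ of plays, and a map $\pi$ from variables to subsets of $P$.

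The game has \emph{perfect information} if $|I|=1$. It is \emph{total} if each pair in $I\times\Delta^\Ag$ extends to at least one play, and \emph{deterministic} if each such pair extends to at most one play.
\end{definition}

We write $\alpha\sim_C\alpha'$ if $\alpha\sim_a\alpha'$ for all $a\in C$. Two plays are related by $\sim_C$ if their initial states are. A play $(\alpha,\delta,\omega)$ \emph{follows} a profile $s\in\Delta^C$ if $\delta$ extends $s$.

\begin{definition}\label{sat}
Satisfaction at a play $x$ is classical for the Boolean connectives, and
\begin{enumerate}
\item $x\Vdash p$ if $x\in\pi(p)$,
\item $x\Vdash\K_E\phi$ if $y\Vdash\phi$ for all plays $y\sim_E x$,
\item $x\Vdash\B_C\phi$ if $x\Vdash\phi$ and some $s\in\Delta^C$ \emph{prevents $\phi$ at $x$}, meaning that $y\nVdash\phi$ for all plays $y\sim_C x$ that follow $s$.
\end{enumerate}
\end{definition}

Under perfect information all modalities $\K_E$ coincide. When we axiomatize such games, we therefore assume that $\KK=\varnothing$ or $\KK=\{\varnothing\}$, and we write $\N$ and $\cN$ for $\K_\varnothing$ and $\cK_\varnothing$. The games of~\cite{nt19} are the perfect information games, and those of~\cite{nt20} are the total games.

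No modality $\K_E$ is definable through blameworthiness. Indeed, take a game with one initial state, one action, and two plays $x$ and $y$, and let $p$ hold at $x$. All formulae $\B_C\phi$ are false in this game. Changing the value of $p$ at $y$ therefore changes the value of $\K_Ep$ at $x$, but not that of any formula without $\K$. So the auxiliary modalities cannot be removed from the earlier systems by translation.

\section{Axioms}\label{axioms section}

The \emph{base system} has all propositional tautologies and the following axioms:
\begin{enumerate}
\item Truth: $\B_C\phi\to\phi$,
\item None to Blame: $\neg\B_\varnothing\phi$,
\item Monotonicity: $\B_C\phi\to\B_D\phi$, for $C\subseteq D$,
\item Joint Blame: $\B_C\phi\vee\B_D\psi\to\B_{C\cup D}(\B_C\phi\vee\B_D\psi)$, for $C\cap D=\varnothing$.
\end{enumerate}
For each $E\in\KK$, it also has
\begin{enumerate}
\setcounter{enumi}{4}
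\item Knowledge: the S5 axioms for $\K_E$, and $\K_E\phi\to\K_D\phi$ for $E\subseteq D\in\KK$,
\item Known Cause: $\K_E(\phi\to\psi)\to(\phi\wedge\B_D\psi\to\B_D\phi)$, for $E\subseteq D$.
\end{enumerate}
Its rules are Modus Ponens, Cause, and, for $E\in\KK$, Necessitation:
$$\frac{\phi\qquad\phi\to\psi}{\psi},\qquad\qquad
\frac{\phi\to\psi}{\phi\wedge\B_C\psi\to\B_C\phi},\qquad\qquad
\frac{\phi}{\K_E\phi}.$$
Apart from Joint Blame, these principles are taken or directly adapted from~\cite{nt19,nt20}. Joint Blame replaces their Joint Responsibility axiom. It rests on the observation that a coalition can always avoid \emph{being blamed} for $\phi$, whether or not it can prevent $\phi$.

We still need a substitute for the Fairness axiom $\B_C\phi\to\N(\phi\to\B_C\phi)$ of~\cite{nt19}. Suppose that $D$ is blamed for $\gamma$ but not for $\gamma\vee\phi$. Then $\phi$ must be possible, since otherwise preventing $\gamma$ would also prevent the disjunction. Thus blame can sometimes certify possibility.

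\begin{definition}
For a coalition $D$ and a formula $\gamma$, let
$$\pr{D,\gamma}\phi:=\B_D\gamma\wedge\neg\B_D(\gamma\vee\phi).$$
A \emph{probe with label $D$} is an operator $\pr{D,\gamma}$ or, if $D\in\KK$, the operator $\cK_D$. A \emph{chain} is a finite, possibly empty, sequence of probes, applied to a formula by composition. It is an \emph{$E$-chain} if all its labels include $E$. For chains $\sigma$ and $\tau$, we call
$$\neg\big(\sigma\B_C\phi\wedge\tau(\phi\wedge\neg\B_C\phi)\big)$$
a \emph{Fairness formula for $C$}.
\end{definition}

\begin{definition}
Each of the following systems extends the base system by Fairness formulae for every coalition $C$:
\begin{enumerate}
\item $\LL^\circ$, by those in which $\sigma$ and $\tau$ are arbitrary chains of length at most $1$,
\item $\LL_n$, by those in which $\sigma$ and $\tau$ are $C$-chains of length at most $n$,
\item $\LL_\infty$, by those in which $\sigma$ and $\tau$ are $C$-chains of any length.
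\end{enumerate}
System $\LL^\circ$ is considered only for $\KK\subseteq\{\varnothing\}$.
\end{definition}

Two further axioms are optional. \emph{Totality}, which appears in~\cite{nt20} as Blamelessness of Truth, is $\neg\B_C\top$. \emph{Determinism} is
$$\neg\big(\sigma\neg\phi\wedge\tau(\phi\wedge\neg\B_\Ag\phi)\big),$$
where $\sigma$ and $\tau$ are chains of length at most $1$.

For any of these systems, $X\vdash\phi$ means that $\phi$ follows from $X$ and the theorems of the system by Modus Ponens alone. The system is \emph{sound and strongly complete} for a class of games if $X\vdash\phi$ holds exactly when, in all games of the class, each play that satisfies $X$ satisfies $\phi$.

For $\KK=\{\varnothing\}$, all of $\LL^\circ$ is derivable in the system of~\cite{nt19}, so the completeness of $\LL^\circ$ implies the completeness of that system. Indeed, Cause follows from Necessitation and Known Cause. Joint Blame follows from Joint Responsibility and Known Cause when $\cN\B_C\phi\wedge\cN\B_D\psi$ holds, and from Monotonicity and Known Cause when it does not. The Fairness formulae follow from the original Fairness axiom by S5 and Lemma~\ref{chain to K} below.

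\section{Examples of Derivations}\label{examples section}

The next three lemmas hold in the base system and in each extension of it by axioms.

\begin{lemma}\label{replacement}
If $\vdash\phi\leftrightarrow\psi$, then $\vdash\B_C\phi\leftrightarrow\B_C\psi$.
\end{lemma}
\begin{proof}
The Cause rule gives $\vdash\phi\wedge\B_C\psi\to\B_C\phi$. The Truth axiom and the assumption give $\vdash\B_C\psi\to\phi$. Hence $\vdash\B_C\psi\to\B_C\phi$. The converse is symmetric.
\end{proof}

\begin{lemma}\label{joint}
If $D_1,\dots,D_n\subseteq C$ are pairwise disjoint and $\beta=\B_{D_1}\psi_1\vee\dots\vee\B_{D_n}\psi_n$, then $\vdash\beta\to\B_C\beta$.
\end{lemma}
\begin{proof}
We use induction on $n$. If $n=0$, then $\beta$ is $\bot$. Otherwise, let $\beta'$ be the disjunction of the first $n-1$ disjuncts and let $C'=C\setminus D_n$. By the induction hypothesis and Truth, $\vdash\beta'\leftrightarrow\B_{C'}\beta'$. Thus $\beta$ is provably equivalent to $\B_{C'}\beta'\vee\B_{D_n}\psi_n$. Now apply Joint Blame and Lemma~\ref{replacement}.
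\end{proof}

\begin{lemma}\label{chain to K}
If $E\in\KK$ and $\sigma$ is an $E$-chain, then $\vdash\sigma\phi\to\cK_E\phi$.
\end{lemma}
\begin{proof}
For a single probe $\cK_D$, use the Knowledge axioms. For a single probe $\pr{D,\gamma}$, note that $\K_E\neg\phi$ implies $\K_E(\gamma\vee\phi\to\gamma)$, and that $\B_D\gamma$ implies $\gamma\vee\phi$. Known Cause then gives $\vdash\K_E\neg\phi\wedge\B_D\gamma\to\B_D(\gamma\vee\phi)$, which is equivalent to the claim. The general case follows by induction on the length of $\sigma$, because in S5 the operator $\cK_E$ is monotone, $\vdash\phi\to\cK_E\phi$, and $\vdash\cK_E\cK_E\phi\to\cK_E\phi$.
\end{proof}

\section{Soundness}\label{soundness section}

\begin{lemma}\label{base sound}
In any game, the axioms of the base system hold at all plays, and its rules preserve this property.
\end{lemma}
\begin{proof}
Truth, Knowledge, Modus Ponens, and Necessitation are immediate. Every play follows the empty profile, which gives None to Blame. If $s\in\Delta^C$ prevents $\phi$ at $x$, then so does any extension of $s$ to $D\supseteq C$. An extension exists because $\Delta\neq\varnothing$, which gives Monotonicity. If $s\in\Delta^D$ prevents $\psi$ at $x$ and $\phi\to\psi$ holds at all plays $y\sim_Dx$, then $s$ prevents $\phi$ at $x$. This gives Cause and Known Cause.

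For Joint Blame, fix a play $x$. Some profile of $C$ prevents $\B_C\phi$ at $x$. Indeed, if no play $y\sim_Cx$ satisfies $\B_C\phi$, then any profile does. If such a $y$ exists, then a profile that prevents $\phi$ at $y$ also prevents $\phi$, and hence $\B_C\phi$, at $x$. Likewise, some profile of $D$ prevents $\B_D\psi$ at $x$. Since $C\cap D=\varnothing$, the union of the two profiles is a profile of $C\cup D$, and it prevents the disjunction at $x$.
\end{proof}

\begin{lemma}\label{extra sound}
The Fairness axioms of $\LL_\infty$ hold in all games, and those of $\LL^\circ$ hold in perfect information games. Totality holds in total games. Determinism holds in deterministic perfect information games.
\end{lemma}
\begin{proof}
Suppose that $x\Vdash\pr{D,\gamma}\phi$. Some profile of $D$ prevents $\gamma$ at $x$, but it does not prevent $\gamma\vee\phi$. Hence $\phi$ holds at some play $y\sim_Dx$. The same conclusion follows from $x\Vdash\cK_D\phi$. By induction, if $\sigma$ is an $E$-chain and $x\Vdash\sigma\phi$, then $\phi$ holds at some play $y\sim_Ex$.

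Thus, in either setting, a failure of a Fairness axiom gives plays $y\sim_Cz$ with $y\Vdash\B_C\phi$ and $z\Vdash\phi\wedge\neg\B_C\phi$. This is impossible, because a profile of $C$ that prevents $\phi$ at $y$ also does so at $z$.

In a total game, each profile is followed by a play from the current initial state, so it does not prevent $\top$. Finally, a failure of Determinism gives plays $y\nVdash\phi$ and $z\Vdash\phi\wedge\neg\B_\Ag\phi$. In a deterministic perfect information game, only $y$ follows the complete profile of $y$. So this profile prevents $\phi$ at $z$, a contradiction.
\end{proof}

\section{Completeness}\label{completeness section}

Fix an extension of the base system by axioms. We call its maximal consistent sets \emph{worlds}. Whatever we prove below about a named system also holds when Totality or Determinism is added to it.

\subsubsection*{Paths and Agreement}

\begin{definition}\label{relations}
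For a world $w$ and a coalition $D$, let
$$J_D(w)=\{\phi\;|\;\text{for all }\gamma,\text{ if }\B_D\gamma\in w,\text{ then }\B_D(\gamma\vee\phi)\in w\}.$$
Let $wR_Du$ if $u\cap J_D(w)=\varnothing$. For $D\in\KK$, let $wQ_Du$ if $\cK_D\phi\in w$ for all $\phi\in u$. In either case there is a \emph{step with label $D$} from $w$ to $u$. An \emph{$E$-path} is a finite, possibly empty, sequence of consecutive steps whose labels include $E$.
\end{definition}

Thus $\phi\notin J_D(w)$ exactly when $\pr{D,\gamma}\phi\in w$ for some $\gamma$. Relation $Q_D$ is the usual canonical relation of an S5 modality, so it is an equivalence relation.

\begin{lemma}\label{paths}
\begin{enumerate}
\item[(a)] If $\pr{D,\gamma}\phi\in w$, then $wR_Du$ for some world $u$ containing $\phi$.
\item[(b)] There is an $E$-chain $\sigma$ of length $n$ with $\sigma\phi\in w$ if and only if an $E$-path of length $n$ leads from $w$ to a world containing $\phi$.
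\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{replacement}, set $J_D(w)$ contains $\bot$ and is closed under disjunction. By Truth and Cause, it contains each formula that provably implies one of its members. In (a) we have $\phi\notin J_D(w)$. Hence $\{\phi\}\cup\{\neg\psi\;|\;\psi\in J_D(w)\}$ is consistent, and any world $u$ extending it is as required.

In (b), the forward direction follows by induction on $n$ from (a) and its standard analogue for $\cK_D$ and $Q_D$. For the other direction, consider a step with label $D$ from $v$ to $u$ and a formula $\psi\in u$. By Definition~\ref{relations}, $\theta\psi\in v$ for some probe $\theta$ with label $D$. Apply this along the path, starting from its end.
\end{proof}

\begin{definition}
Worlds $u$ and $v$ \emph{agree on $C$}, written $u\approx_Cv$, if for each $\phi\in u\cap v$ we have $\B_C\phi\in u$ iff $\B_C\phi\in v$.
\end{definition}

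Agreement is reflexive and symmetric. We never assume that it is transitive.

\begin{lemma}\label{agreement}
For coalitions $C,E$ and $n\le\infty$, the following are equivalent:
\begin{enumerate}
\item[(i)] all Fairness formulae for $C$ with $E$-chains of length at most $n$ are provable,
\item[(ii)] $u\approx_Cv$ whenever $E$-paths of length at most $n$ lead from one world to $u$ and to $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (i) fails exactly when some world contains $\sigma\B_C\phi$ and $\tau(\phi\wedge\neg\B_C\phi)$ for some $\phi$ and two such chains. By Truth, two worlds disagree on $C$ exactly when, for some $\phi$, one contains $\B_C\phi$ and the other contains $\phi\wedge\neg\B_C\phi$. The equivalence now follows from Lemma~\ref{paths}(b).
\end{proof}

The next lemma is the reason why short chains can do the work of long ones.

\begin{lemma}\label{switch}
If $uR_Du'$ and $u\approx_Dv$, then $vR_Du'$ or $uR_Dv$.
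\end{lemma}
\begin{proof}
Otherwise there are formulae $\xi\in u'\cap J_D(v)$ and $\eta\in v\cap J_D(u)$. Consider any $\gamma$ with $\B_D\gamma\in u$. Since $\gamma\in u$ and $\eta\in v$, both $\gamma\vee\eta$ and $\gamma\vee\eta\vee\xi$ belong to $u\cap v$. We obtain in turn
\begin{align*}
\B_D(\gamma\vee\eta)&\in u &&\text{because }\eta\in J_D(u),\\
\B_D(\gamma\vee\eta)&\in v &&\text{because }u\approx_Dv,\\
\B_D(\gamma\vee\eta\vee\xi)&\in v &&\text{because }\xi\in J_D(v),\\
\B_D(\gamma\vee\eta\vee\xi)&\in u &&\text{because }u\approx_Dv,\\
\B_D(\gamma\vee\xi)&\in u &&\text{by the Cause rule.}
\end{align*}
Therefore $\xi\in J_D(u)$, which contradicts $uR_Du'$.
\end{proof}

For a family $\mathcal{D}$ of coalitions, let $R_\mathcal{D}$ be the union of the relations $R_D$ with $D\in\mathcal{D}$. Worlds $u$ and $v$ are \emph{$\mathcal{D}$-close} if there is a world $z$ such that each of $u$ and $v$ is either $z$ or an $R_\mathcal{D}$-successor of $z$.

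\begin{lemma}\label{collapse}
Suppose that $\mathcal{D}$-close worlds always agree on every $D\in\mathcal{D}$. Then any two worlds reachable from one world by $R_\mathcal{D}$-steps are $\mathcal{D}$-close.
\end{lemma}
\begin{proof}
Closeness is reflexive and symmetric. So it suffices to show that if $u$ is close to $v$ and $uR_Du'$ with $D\in\mathcal{D}$, then $u'$ is close to $v$. By the assumption, $u\approx_Dv$. By Lemma~\ref{switch}, either $vR_Du'$, and we take $z=v$, or $uR_Dv$, and we take $z=u$.
\end{proof}

\begin{lemma}\label{long chains}
System $\LL^\circ$ proves all Fairness formulae, with arbitrary chains. If Determinism is added, then it also proves the Determinism formulae with arbitrary chains.
\end{lemma}
\begin{proof}
If $\KK=\{\varnothing\}$, then Lemma~\ref{chain to K} reduces both claims to the axioms with $\sigma=\tau=\cN$.

Let $\KK=\varnothing$, and let $\mathcal{D}$ be the family of all coalitions. By Lemma~\ref{agreement} with $E=\varnothing$ and $n=1$, the assumption of Lemma~\ref{collapse} holds. Suppose that a formula $\neg(\sigma\psi\wedge\tau\chi)$ is not provable. By Lemma~\ref{paths}(b), there are worlds $u\ni\psi$ and $v\ni\chi$ reachable from one world. They are $\mathcal{D}$-close by Lemma~\ref{collapse}. By Lemma~\ref{paths}(b) again, some world contains $\sigma'\psi\wedge\tau'\chi$ for chains $\sigma',\tau'$ of length at most $1$. For a Fairness or a Determinism formula, this contradicts the corresponding axiom.
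\end{proof}

\subsubsection*{The Canonical Game}

The following sets take over the role played in~\cite{nt19,nt20} by the equivalence classes of $\N$ and $\K_E$.

\begin{definition}
$S_E(w)$ is the set of all worlds $u$ such that for each $\phi\in u$ there is an $E$-chain $\sigma$ with $\sigma\phi\in w$.
\end{definition}

\begin{lemma}\label{S}
\begin{enumerate}
\item[(a)] $w\in S_E(w)$. If $u\in S_E(w)$ and $E\subseteq C$, then $S_C(u)\subseteq S_E(w)$.
\item[(b)] An $E$-path that starts in $S_E(w)$ ends in $S_E(w)$.
\item[(c)] If each finite subset of $Y\subseteq\Phi$ is included in a member of $S_E(w)$, then so is $Y$.
\item[(d)] If all Fairness formulae for $C$ with $E$-chains are provable, then any two members of $S_E(w)$ agree on $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use the empty chain and concatenation of chains. Part (b) follows from (a) and Lemma~\ref{paths}(b). For (c), let $Z$ consist of all $\neg\phi$ such that $\sigma\phi\notin w$ for every $E$-chain $\sigma$. The members of $S_E(w)$ are exactly the worlds that include $Z$, and the assumption makes $Y\cup Z$ consistent. For (d), if one member contained $\B_C\phi$ and another contained $\phi\wedge\neg\B_C\phi$, then $w$ would contradict one of the provable Fairness formulae.
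\end{proof}

As in~\cite{nt19}, an action is a formula, viewed as a veto. Here, however, a unanimous veto of $\psi$ by a coalition $D$ rules out $\B_D\psi$ rather than $\psi$. This allows us to define the mechanism without knowing what $D$ can prevent.

\begin{definition}
A world $u$ \emph{obeys} a profile $\delta\in\Phi^\Ag$ if $\B_D\psi\notin u$ for all $D$ and $\psi$ such that $\delta(a)=\psi$ for each $a\in D$.
\end{definition}

By None to Blame and Truth, every world obeys the profile $\delta_\bot$ with constant value $\bot$.

\begin{lemma}\label{veto}
Let $E\subseteq C$ and $u\in S_E(w)$. If $\phi\in u$ and $\B_C\phi\notin u$, then each $s\in\Phi^C$ extends to a profile $\delta\in\Phi^\Ag$ that is obeyed by some world $v\in S_E(w)$ containing $\phi$.
\end{lemma}
\begin{proof}
The sets $D_\psi=\{a\in C\;|\;s(a)=\psi\}$, for $\psi\in\Phi$, are pairwise disjoint. We claim that some $v\in S_E(w)$ includes
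$$Y=\{\phi\}\cup\{\neg\B_{D_\psi}\psi\;|\;\psi\in\Phi\}.$$
Suppose not. By Lemma~\ref{S}(c), there is a finite disjunction $\beta$ of formulae $\B_{D_\psi}\psi$, with distinct $\psi$, such that no member of $S_E(w)$ contains $\phi\wedge\neg\beta$. In particular $\beta\in u$, so $\B_C\beta\in u$ by Lemma~\ref{joint}. By Lemmas~\ref{paths}(a) and~\ref{S}(b), we also have $\pr{C,\beta}(\phi\wedge\neg\beta)\notin u$. Hence $\B_C(\beta\vee(\phi\wedge\neg\beta))\in u$. Formula $\phi$ belongs to $u$ and provably implies $\beta\vee(\phi\wedge\neg\beta)$. So $\B_C\phi\in u$ by the Cause rule, a contradiction.

Take such a $v$, and extend $s$ to $\delta$ by the value $\bot$ outside $C$. Suppose that $\delta(a)=\psi$ for each $a\in D$. If $D\subseteq C$, then $D\subseteq D_\psi$, so $\B_D\psi\notin v$ by Monotonicity. Otherwise $\psi$ is $\bot$, so $\B_D\psi\notin v$ by Truth. Thus $v$ obeys $\delta$.
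\end{proof}

We now define a game for each of the systems $\LL^\circ$ and $\LL_\infty$. The tree in the second case is the usual device for distributed knowledge, also used in~\cite{nt20}.

\begin{definition}
The canonical game of a world $w_0$ has the formulae as actions and the worlds as outcomes. Its initial states $\alpha$ and auxiliary sets $O(\alpha)$ are as follows.
\begin{enumerate}
\item For $\LL^\circ$, there is one initial state $\alpha_0$, and $O(\alpha_0)=S_\varnothing(w_0)$.
\item For $\LL_\infty$, the initial states are the sequences $\alpha=(w_0,C_1,w_1,\dots,C_n,w_n)$ such that $n\ge0$ and $w_i\in S_{C_i}(w_{i-1})$ for $1\le i\le n$. We put $O(\alpha)=S_\Ag(w_n)$. These sequences form a tree with root $\alpha_0=(w_0)$, in which the edge from $\alpha$ to its parent has label $C_n$. Let $\alpha\sim_a\alpha'$ if $a$ belongs to every label on the simple path between $\alpha$ and $\alpha'$.
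\end{enumerate}
In both cases, $(\alpha,\delta,u)$ is a play if $u\in O(\alpha)$ and $u$ obeys $\delta$. This play belongs to $\pi(p)$ if $p\in u$.
\end{definition}

Let $O_C(\alpha)$ be the union of the sets $O(\alpha')$ over all $\alpha'\sim_C\alpha$.

\begin{lemma}\label{classes}
$O_C(\alpha)=S_E(r)$ for some world $r$, where $E=\varnothing$ for $\LL^\circ$ and $E=C$ for $\LL_\infty$. Any two members of $O_C(\alpha)$ agree on $C$.
\end{lemma}
\begin{proof}
For $\LL^\circ$, take $r=w_0$. For $\LL_\infty$, the $\sim_C$-class of $\alpha$ is a connected subtree. Let $\rho$ be its shortest sequence and $r$ the last world of $\rho$. Each sequence $\alpha'$ in the class extends $\rho$ using only labels that include $C$. So $O(\alpha')\subseteq S_C(r)$ by Lemma~\ref{S}(a). Conversely, if $u\in S_C(r)$, then $\alpha'=(\rho,C,u)$ is in the class and $u\in O(\alpha')$. The second claim follows from Lemma~\ref{S}(d), together with Lemma~\ref{long chains} in the case of $\LL^\circ$.
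\end{proof}

\begin{lemma}\label{truth}
For each play $x=(\alpha,\delta,u)$ of the canonical game, $x\Vdash\phi$ iff $\phi\in u$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Variables and Boolean connectives are routine.

Let $\phi$ be $\K_C\psi$. By Lemma~\ref{classes}, $O_C(\alpha)=S_C(r)$ for some $r$; for $\LL^\circ$, recall that $C\in\KK$ forces $C=\varnothing$. By Lemma~\ref{chain to K}, $rQ_Cv$ for each $v\in S_C(r)$. So any two members of $O_C(\alpha)$ are related by $Q_C$. If $\K_C\psi\in u$, then they all contain $\psi$, and $x\Vdash\K_C\psi$ by the induction hypothesis. If $\K_C\psi\notin u$, then $uQ_Cv$ for some world $v$ with $\psi\notin v$. By Lemma~\ref{S}(b), $v\in O(\alpha')$ for some $\alpha'\sim_C\alpha$. The play $(\alpha',\delta_\bot,v)$ falsifies $\psi$ by the induction hypothesis, so $x\nVdash\K_C\psi$.

Let $\phi$ be $\B_C\psi$.

$(\Leftarrow)$ Suppose that $\B_C\psi\in u$. Then $x\Vdash\psi$ by Truth and the induction hypothesis. Let $s\in\Phi^C$ have constant value $\psi$, and consider a play $(\alpha',\delta',v)\sim_Cx$ that follows $s$. Since $v$ obeys $\delta'$, we have $\B_C\psi\notin v$. Since $u\approx_Cv$ by Lemma~\ref{classes}, it follows that $\psi\notin v$. By the induction hypothesis, $s$ prevents $\psi$ at $x$.

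$(\Rightarrow)$ Suppose that $\B_C\psi\notin u$. If $\psi\notin u$, then $x\nVdash\psi$, so $x\nVdash\B_C\psi$. Otherwise, consider any $s\in\Phi^C$. By Lemmas~\ref{classes} and~\ref{veto}, some world $v\in O_C(\alpha)$ contains $\psi$ and obeys an extension $\delta'$ of $s$. Choose $\alpha'\sim_C\alpha$ with $v\in O(\alpha')$. The play $(\alpha',\delta',v)$ follows $s$ and satisfies $\psi$ by the induction hypothesis. So no profile of $C$ prevents $\psi$ at $x$.
\end{proof}

\begin{theorem}\label{perfect theorem}
For $\KK=\varnothing$ and for $\KK=\{\varnothing\}$, system $\LL^\circ$ is sound and strongly complete for perfect information games. With Totality added, it is sound and strongly complete for total perfect information games.
\end{theorem}

\begin{theorem}\label{imperfect theorem}
For every family $\KK$, system $\LL_\infty$ is sound and strongly complete for the class of all games. With Totality added, it is sound and strongly complete for total games.
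\end{theorem}

\begin{proof}[Proof of Theorems~\ref{perfect theorem} and~\ref{imperfect theorem}]
Soundness follows from Lemmas~\ref{base sound} and~\ref{extra sound}. If $X\nvdash\phi$, extend $X\cup\{\neg\phi\}$ to a world $w_0$. By Lemma~\ref{S}(a), $(\alpha_0,\delta_\bot,w_0)$ is a play of the canonical game. By Lemma~\ref{truth}, it satisfies $X$ and falsifies $\phi$.

Suppose that Totality is an axiom, and consider any initial state $\alpha$ and any $\delta\in\Phi^\Ag$. Set $O(\alpha)$ has the form $S_E(w)$, where $w\in S_E(w)$, $\top\in w$, and $\B_\Ag\top\notin w$. By Lemma~\ref{veto} with $C=\Ag$ and $s=\delta$, some member of $O(\alpha)$ obeys $\delta$. Hence the canonical game is total.
\end{proof}

To make the game deterministic, we let a sum of additional choices select the outcome. For finitely many agents this is a familiar idea in coalition logic~\cite{pauly}. A linear extension of the sum makes it work for infinitely many.

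\begin{theorem}\label{deterministic theorem}
For $\KK=\varnothing$ and for $\KK=\{\varnothing\}$, system $\LL^\circ$ with Determinism is sound and strongly complete for deterministic perfect information games. With Totality added, it is sound and strongly complete for those that are also total.
\end{theorem}
\begin{proof}
Soundness follows from Lemmas~\ref{base sound} and~\ref{extra sound}. Given $X\nvdash\phi$, take the canonical game $G$ from the preceding proof. We omit its only initial state from the notation. By Lemma~\ref{long chains}, set $S_\varnothing(w_0)$ cannot have one member containing $\neg\psi$ and another containing $\psi\wedge\neg\B_\Ag\psi$. So Lemma~\ref{truth} gives
\begin{equation}\label{grand}
\text{if $\psi$ fails at some play of $G$, then $\psi\to\B_\Ag\psi$ holds at all plays of $G$.}
\end{equation}

Let $V$ be a vector space with $|V|\ge|\Omega|$. The sum of coordinates is a linear map on the finitely supported elements of $V^\Ag$. Extend it to a linear map $h:V^\Ag\to V$. For each profile $\delta$ that has an outcome in $G$, choose a surjection $f_\delta$ from $V$ onto its set of outcomes. The game $G'$ has actions $\Phi\times V$, so its complete profiles are pairs $(\delta,\nu)\in\Phi^\Ag\times V^\Ag$. Such a profile has the single outcome $f_\delta(h(\nu))$ if $\delta$ has an outcome in $G$, and no outcome otherwise. The resulting play \emph{projects} to the play $(\delta,f_\delta(h(\nu)))$ of $G$ and inherits its valuation. Game $G'$ is deterministic, and it is total if $G$ is.

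Let $C\neq\Ag$. Adding a vector to one coordinate of $\nu$ outside $C$ adds the same vector to $h(\nu)$. Therefore, for each profile $(s,\mu)$ of $C$, the plays of $G'$ that follow $(s,\mu)$ project \emph{onto} the plays of $G$ that follow $s$. Taking $C=\varnothing$ shows that the projection is surjective.

It remains to show by induction that the projection preserves the truth values of all formulae. The previous paragraph handles $\N\psi$ and $\B_C\psi$ for $C\neq\Ag$. Consider $\B_\Ag\psi$ at a play of $G'$ where $\psi$ holds. If $\delta$ prevents $\psi$ in $G$, then $(\delta,0)$ prevents it in $G'$. Conversely, let $(\delta,\nu)$ prevent $\psi$ in $G'$. If $\delta$ has no outcome, then it prevents $\psi$ in $G$. Otherwise, the play with profile $(\delta,\nu)$ projects to a play that falsifies $\psi$, and~(\ref{grand}) applies.
\end{proof}

\section{Finite Axiomatizability}\label{finite section}

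Chains of length one suffice under perfect information. We now determine when their length can be bounded under imperfect information.

\begin{definition}
Family $\KK$ is \emph{covering} if, for each coalition $C$ and each agent $b\notin C$, at least one of $C$ and $C\cup\{b\}$ belongs to $\KK\cup\{\varnothing,\Ag\}$.
\end{definition}

In other words, $\KK\cup\{\varnothing,\Ag\}$ is a vertex cover of the cube whose vertices are the coalitions.

The next two lemmas concern $\LL_2$, with or without Totality. By Lemma~\ref{agreement}, for every coalition $C$,
\begin{equation}\label{two}
\text{the ends of two $C$-paths of length at most $2$ from one world agree on $C$.}
\end{equation}
Call a world \emph{$C$-active} if it contains a formula of the form $\B_C\gamma$.

\begin{lemma}\label{propagation}
If $q$ is $C$-active, $q\approx_Cu$, and a $C$-path leads from $u$ to $u'$, then $q\approx_Cu'$.
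\end{lemma}
\begin{proof}
By induction, we may assume that the path has one step. Then $u\approx_Cu'$ by~(\ref{two}). If $qR_Cu$, then~(\ref{two}) also gives $q\approx_Cu'$. So assume that $qR_Cu$ fails, and choose $\eta\in u\cap J_C(q)$. Consider any $\phi\in q\cap u'$.

\noindent\textbf{Case I:} $\B_C\phi\in q$. Then $\B_C(\phi\vee\eta)\in q$. Formula $\phi\vee\eta$ belongs to $q$, $u$, and $u'$. By agreement, $\B_C(\phi\vee\eta)$ belongs to $u$ and then to $u'$. The Cause rule gives $\B_C\phi\in u'$.

\noindent\textbf{Case II:} $\B_C\phi\notin q$. Choose $\gamma$ with $\B_C\gamma\in q$. By the Cause rule, $\B_C(\gamma\vee\phi)\notin q$, so $\pr{C,\gamma}\phi\in q$. By Lemma~\ref{paths}(a), $qR_Cv$ for some world $v$ containing $\phi$. Then $q\approx_Cv$ by~(\ref{two}), so $\B_C\phi\notin v$. Since $qR_Cv$ and $q\approx_Cu$ hold while $qR_Cu$ fails, Lemma~\ref{switch} gives $uR_Cv$. Hence $v\approx_Cu'$ by~(\ref{two}), and $\B_C\phi\notin u'$.
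\end{proof}

\begin{lemma}\label{upper}
If $\KK$ is covering, then $\LL_2$ proves all axioms of $\LL_\infty$.
\end{lemma}
\begin{proof}
Consider the Fairness formulae for $C$ with $C$-chains. If $C\in\KK$, then Lemma~\ref{chain to K} reduces them to the axiom with $\sigma=\tau=\cK_C$. So let $C\notin\KK$. By Lemma~\ref{agreement}, it suffices to show that $u\approx_Cv$ whenever $C$-paths lead from a world $w$ to $u$ and to $v$. This is trivial if neither $u$ nor $v$ is $C$-active. By symmetry, assume that $v$ is $C$-active. Then $C\neq\varnothing$ by None to Blame. Let $q$ be the first $C$-active world on the path from $w$ to $v$.

We claim that a $C$-path leads from $q$ back to $w$. We may assume that $q\neq w$. A world $z$ that is not $C$-active has $J_C(z)=\Phi$, so it has no $R_C$-successor. There are no $Q_C$-steps because $C\notin\KK$. Hence all steps from $w$ to $q$ have labels that properly include $C$. In particular, $C\neq\Ag$. Since $\KK$ is covering, one of the following cases holds.

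\noindent\textbf{Case I:} $C\cup\{b\}\in\KK$ for all $b\notin C$. Consider one of these steps, from $z$ to $z'$ with label $D$. Choose $b\in D\setminus C$ and put $E=C\cup\{b\}$. By Lemmas~\ref{paths}(b) and~\ref{chain to K}, $zQ_Ez'$. By symmetry, $z'Q_Ez$. Reversing each step in this way gives the required path.

\noindent\textbf{Case II:} $C\cup\{b\}=\Ag\notin\KK$ for some $b$. Then all steps from $w$ to $q$ are $R_\Ag$-steps. Statement~(\ref{two}) for the coalition $\Ag$ allows us to apply Lemma~\ref{collapse} with $\mathcal{D}=\{\Ag\}$. So $w$ and $q$ are $\{\Ag\}$-close, and $w\approx_Cq$ by~(\ref{two}) for $C$. Choose $\gamma$ with $\B_C\gamma\in q$, and consider any $\phi\in w$. We have $\gamma\vee\phi\in w\cap q$, and $\B_C(\gamma\vee\phi)\notin w$ because $w$ is not $C$-active. Thus $\B_C(\gamma\vee\phi)\notin q$, so $\phi\notin J_C(q)$. This shows that $qR_Cw$ and proves the claim.

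Since $q\approx_Cq$, Lemma~\ref{propagation} gives $q\approx_Cv$. By the claim, a $C$-path leads from $q$ through $w$ to $u$. Since $v$ is $C$-active and $v\approx_Cq$, a second application of Lemma~\ref{propagation} gives $v\approx_Cu$.
\end{proof}

\begin{lemma}\label{lower}
If $\KK$ is not covering, then for each finite $n$ some axiom of $\LL_\infty$ is not provable in $\LL_n$, even with Totality.
\end{lemma}
\begin{proof}
Choose $C$ and $D=C\cup\{b\}$, with $b\notin C$, both outside $\KK\cup\{\varnothing,\Ag\}$. Choose $c\in\Ag\setminus D$ and let $m=n+2$. For $1\le i\le m$, put $D_i=D$ if $i$ is odd and $D_i=C\cup\{c\}$ if $i$ is even. Any two consecutive sets $D_i$ have intersection $C$.

We interpret $\Phi$ in an auxiliary structure, which is not a game. For $0\le i\le m$, it has two points $x_i$ and $y_i$ of \emph{level} $i$. Points of levels $i\le j$ are $E$-equivalent if $E\subseteq D_k$ for all $k$ with $i<k\le j$. Let $[z]_E$ be the class of $z$. Note that $[z]_C$ contains all points, and that for $E\supsetneq C$ the class $[z]_E$ meets at most two levels, which are consecutive.

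Put $V_E(z)=[z]_E$, with one exception: $V_C(x_m)$ is the set of all points of positive level. Call $z$ \emph{$E$-liable} if either
\begin{itemize}
\item $E=C$ and $z=x_m$, or
\item $E\supsetneq C$, $z\in\{x_0,\dots,x_m\}$, and $(E,z)\neq(D,x_1)$.
\end{itemize}
Let variable $p_i$ hold only at $x_i$, for $0\le i\le m$, and let all other variables be false. Boolean connectives are classical. Formula $\K_E\phi$ holds at $z$ if $\phi$ holds throughout $[z]_E$. Formula $\B_E\phi$ holds at $z$ if $z$ is $E$-liable, $\phi$ holds at $z$, and $\phi$ holds at no other point of $V_E(z)$.

\medskip\noindent\emph{The base axioms and Totality hold at all points, and the rules preserve this property.}
Truth, Knowledge, and the three rules are immediate. None to Blame holds because $C\neq\varnothing$. Known Cause holds because $V_F(z)\subseteq[z]_E$ for $E\subseteq F$. Totality holds because $y_i\in V_E(x_i)$.

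For Monotonicity, let $z$ be $E$-liable and $E\subsetneq F$. If $F=D$, then $E=C$ and $z=x_m\neq x_1$. So $z$ is $F$-liable in all cases. Also $V_F(z)\subseteq V_E(z)$. In the exceptional case $(E,z)=(C,x_m)$, this is because $m\ge2$, so that $[x_m]_F$ misses level $0$.

For Joint Blame, let $E$ and $F$ be disjoint. One of them, say $F$, does not include $C$, so $\B_F\psi$ is false everywhere. If $\B_E\phi$ holds at $z$, then by Truth it holds at no other point of $V_E(z)$. Hence $\B_E(\B_E\phi\vee\B_F\psi)$ holds at $z$, and Monotonicity applies.

\medskip\noindent\emph{The Fairness axioms of $\LL_n$ hold at all points.}
If $\pr{F,\gamma}\psi$ holds at $z$, then $z$ is $F$-liable and $\psi$ holds at some point of $V_F(z)$. If $\cK_F\psi$ holds at $z$, then $\psi$ holds at some point of $[z]_F$. In both cases, say that the probe \emph{moves} from $z$ to that point.

Suppose that $\sigma\B_E\phi\wedge\tau(\phi\wedge\neg\B_E\phi)$ holds at $z$ for $E$-chains $\sigma$ and $\tau$. These chains move within $[z]_E$ to a point $z_1$ satisfying $\B_E\phi$ and to a different point $z_2$ satisfying $\phi$. Then $z_2\in[z_1]_E\setminus V_E(z_1)$. This forces $E=C$ and $z_1=x_m$, and $z_2$ must have level $0$.

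Consider a move by a probe with label $F\supseteq C$. If $F=C$, then it starts at $x_m$ and ends at a positive level, because $C\notin\KK$. If $F\supsetneq C$, then it changes the level by at most one. It could go from level $1$ to level $0$ only if $F=D$. This is excluded because $D\notin\KK$ and no point of level $1$ is $D$-liable. Hence no such move enters level $0$ from a positive level, and none raises the level by more than one. The first fact, applied to $\tau$, shows that $z$ has level $0$. The second then shows that $\sigma$ has length at least $m>n$.

\medskip\noindent\emph{An axiom of $\LL_\infty$ fails at $x_0$.}
Let $\phi=p_0\vee p_m$. Formula $\B_C\phi$ holds exactly at $x_m$, so $\phi\wedge\neg\B_C\phi$ holds at $x_0$. For $1\le i\le m$, point $x_{i-1}$ is $D_i$-liable and $x_i\in V_{D_i}(x_{i-1})$. Thus, if $\psi$ holds at $x_i$, then $\pr{D_i,p_{i-1}}\psi$ holds at $x_{i-1}$. Therefore $x_0$ satisfies
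$$\pr{D_1,p_0}\pr{D_2,p_1}\cdots\pr{D_m,p_{m-1}}\B_C\phi\;\wedge\;(\phi\wedge\neg\B_C\phi).$$
The negation of this formula is an axiom of $\LL_\infty$.
\end{proof}

A set of formulae is \emph{finitely axiomatizable} if it is the closure of the tautologies and finitely many further formulae under Modus Ponens, uniform substitution, and replacement of provably equivalent formulae.

\begin{theorem}\label{finite theorem}
Let $\Ag$ be finite. The set of formulae of $\Phi$ valid in all games is finitely axiomatizable if and only if $\KK$ is covering. In that case, $\LL_2$ is sound and strongly complete. The same statements hold for total games, with Totality added. In particular, for $\KK=\varnothing$ these logics are finitely axiomatizable if and only if $|\Ag|\le2$.
\end{theorem}
\begin{proof}
If $\KK$ is covering, then $\LL_2$ is sound and strongly complete by Theorem~\ref{imperfect theorem} and Lemma~\ref{upper}. As $\Ag$ is finite, its axioms other than tautologies are the substitution instances of finitely many formulae. In the presence of replacement, the Cause rule follows from the valid formulae $p\wedge\B_C(p\vee p')\to\B_Cp$, and Necessitation follows from $\K_E\top$. This gives a finite axiomatization.

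Conversely, by Theorem~\ref{imperfect theorem}, any finite set of valid formulae is provable in $\LL_n$ for some finite $n$. The theorems of $\LL_n$ are closed under Modus Ponens and substitution and, by Lemma~\ref{replacement} and S5, under replacement. If $\KK$ is not covering, then they omit a valid formula by Lemma~\ref{lower}. So no finite set axiomatizes the logic. Both arguments are unchanged when Totality is added.

Finally, the empty family fails to be covering exactly when there are a nonempty $C$ and an agent $b\notin C$ with $C\cup\{b\}\neq\Ag$. This happens exactly when $|\Ag|\ge3$.
\end{proof}

\section{Conclusion}

The completeness theorems of Naumov and Tao extend to languages with any selection of their auxiliary modalities, including none. Under perfect information, removing necessity loses expressive power, but finitely many schemata still suffice. Under imperfect information with finitely many agents, at least three, some knowledge modalities are needed for a finite axiomatization, and Theorem~\ref{finite theorem} says exactly which selections are enough. We have not considered degrees of blameworthiness. It would be interesting to know whether probes can also replace necessity in the logic with costs of~\cite{cn}.

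\end{document}
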